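\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Ber}{\mathrm{B}}

\title{The free Jacobi flow and infinite products of Wishart laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The roots of $\tan(tu/2)=u$ occur, whatever the rank, in the boundary equation for the flow of the free Jacobi process associated with a single projection. We show that they give the shape parameters of an infinite free product of Marchenko--Pastur laws, and that the inverse of the flow is conjugate to the $\eta$-transform of this product. The product also describes the spectral current of the process: its moments are, up to normalization, the time derivatives of those of the process. This factorization of the current holds, with two additional Bernoulli factors, for any two projections which are initially free in a proper corner of the algebra, and in particular for nested projections of arbitrary ranks. For nested projections, we prove that the current is unimodal. For a single projection, we find the exact time at which the product stops being $\boxtimes$-infinitely divisible, exhibit a L\"owner chain indexed by the rank, and prove an inclusion left open by Demni and Hamdi.
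\end{abstract}

\maketitle

\section{Introduction}
Given two projections $P,Q$ and a free unitary Brownian motion $(Y_t)_{t\ge0}$ which is free from them, the free Jacobi process $J_t=PY_tQY_t^{\star}P$ records the angles between a fixed subspace and a diffusing one (\cite{Dem}). Its moments solve a closed system of differential equations (\cite{DHH}, \cite{CK}). When $P=Q$ has trace $1/2$, its spectral distribution is an image of that of $Y_{2t}$ (\cite{DHH}). For a single projection $P=Q$ of trace $(1+\kappa)/2$, Demni and Hmidi found an explicit flow $\psi_{\kappa,t}$ governing the spectrum (\cite{DHm}), and Demni expanded its local inverse as a series whose coefficients are nested alternating sums (\cite{Dem16}). Demni and Hamdi then proved that this inverse is univalent in the unit disc and attached to it an Aleksandrov--Clark measure $N_{\kappa,t}$ (\cite{DH}).

General pairs of projections were studied by related methods in \cite{CK}, \cite{IU} and \cite{Ham1}, and Hamdi proved that the angles have a bounded density apart from the obvious atoms (\cite{Ham2}). More recent works return to projections of equal rank (\cite{DH25}) and to the $S$-transform of $J_t$ (\cite{DGH}). To our knowledge, none of them identifies the inverse of the flow with a transform of an otherwise known distribution when $\kappa\neq0$. Our starting point is a detail in the proof of Proposition 3 of \cite{DH}. Near the imaginary axis, the boundary equation of the flow splits off the factor $u\cos(tu/2)-\sin(tu/2)$, which does not depend on $\kappa$. There, its zeros are set aside because they are isolated. We ask what they represent.

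We prove that these zeros, completed by an imaginary pair when $t>2$, determine the whole flow. To each pair of roots $\pm u$ of $\cos(tu/2)=u^{-1}\sin(tu/2)$, attach two Marchenko--Pastur laws of shape $(1+u^2)/(1-\kappa^2)$. Multiply all these laws freely and dilate the result by $e^{-t}$. The $\eta$-transform of the measure so obtained is conjugate to $\psi_{\kappa,t}^{-1}$ by the Szeg\H{o} map (Corollary \ref{cor:flow}). The same measure gives the rate at which the spectrum of $J_t$ crosses each level. In this form, the result extends to any two projections which are free in a proper corner of the algebra, with one infinite product for each projection (Theorem \ref{thm:main}). This class contains all nested pairs $0\ne P\le Q\ne{\bf 1}$. We have not met the factorization before, even for $\kappa=0$, where it is a statement about the free unitary Brownian motion.

Finite products of Marchenko--Pastur laws are well understood (\cite{Bur}, \cite{LS}), and we can adapt the methods used for them. For nested projections, we obtain a formula without cancellations for the derivatives of the moments, and we prove that the spectral current has a single maximum (Theorem \ref{thm:uni}). For a single projection, the product is $\boxtimes$-infinitely divisible exactly up to the time $|\kappa|^{-1}\log[(1+|\kappa|)/(1-|\kappa|)]$. Moreover, after a change of variable, the domains of the flow are nested as the rank varies (Theorem \ref{thm:rank}). This yields the inclusion $\partial\Lambda_{\kappa,t}\subset\{|\xi_{2t}(a)|\le1\}$, which is proposed without proof in the last section of \cite{DH}.

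Section 2 fixes the notations and states the results we borrow. The factorization is proved in Section 3, and its consequences for moments and infinite divisibility are drawn in Section 4. The last section describes the range of the inverse flow and contains the results on unimodality and on the rank.

\section{Background and notations}
For a compactly supported probability measure $\rho\ne\delta_0$ on $[0,\infty)$, set
\begin{equation*}
M_\rho(z):=\int\frac{zx}{1-zx}\,\rho(dx),\qquad \eta_\rho:=\frac{M_\rho}{1+M_\rho},\qquad S_\rho(w):=\frac{1+w}{w}M_\rho^{-1}(w),
\end{equation*}
where the inverse is taken near the origin. The $S$-transform determines $\rho$ and turns the free multiplicative convolution $\boxtimes$ into the ordinary product (\cite{NS}, Lecture 18). For $0<\lambda\le1$, let $\Ber_\lambda:=(1-\lambda)\delta_0+\lambda\delta_1$. For $\lambda>0$, let $\MP_\lambda$ be the Marchenko--Pastur law of shape $\lambda$ and mean one. It is the limiting spectral distribution of the Wishart matrix $XX^\star/n'$, where $X$ is an $n\times n'$ standard Gaussian matrix and $n'/n\to\lambda$. One has
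\begin{equation}\label{Stable}
S_{\delta_b}(w)=\frac1b,\qquad S_{\Ber_\lambda}(w)=\frac{1+w}{\lambda+w},\qquad S_{\MP_\lambda}(w)=\frac1{1+w/\lambda}.
\end{equation}

Let $(\mathscr A,\tau)$ be a von Neumann algebra with a faithful normal tracial state. Let $P,Q\in\mathscr A$ be nonzero projections of traces $p,q$, and let $Y$ be a free unitary Brownian motion, free from $\{P,Q\}$ and normalized by $\tau(Y_t)=e^{-t/2}$. We write $\mu_t$ for the spectral distribution of $J_t=PY_tQY_t^\star P$ in $(P\mathscr AP,\tau/p)$, and
\begin{equation*}
F_t(z):=\sum_{n\ge1}\tau(J_t^n)z^n.
\end{equation*}
The moment equations of \cite{DHH} and \cite{CK} state that, coefficient by coefficient,
\begin{equation}\label{Pde}
\partial_tF_t=-z\,\partial_z\big[W(z,F_t)\big],\qquad W(z,F):=F(1+F)-z(F+p)(F+q).
\end{equation}
In particular the moments are smooth in $t$, and $\tau(J_t)=pq+(\tau(PQ)-pq)e^{-t}$.

Throughout the paper, we assume that $P$ and $Q$ are \emph{free in a proper corner}. This means that there is a projection $E$ of trace $\epsilon\in(0,1)$ such that $P,Q\le E$ and $P,Q$ are free in $(E\mathscr AE,\tau/\epsilon)$. We set
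\begin{equation*}
\kappa:=2\epsilon-1,\qquad c:=1-\kappa^2=4\epsilon(1-\epsilon),\qquad \beta:=p/\epsilon,\qquad\beta':=q/\epsilon.
\end{equation*}
The \emph{nested case} is $P\le Q=E$, for which freeness is automatic and $\beta'=1$. The \emph{single projection case} is $P=Q=E$, for which $\beta=\beta'=1$.

We now recall the flow of the single projection case. Let $\mathbb D$ be the open unit disc and $\mathbb C^+$ the upper half-plane. The Szeg\H{o} map $\alpha^{-1}(\zeta)=4\zeta/(1+\zeta)^2$ sends $\mathbb D$ conformally onto $\mathbb C\setminus[1,\infty)$, and $\alpha$ denotes its inverse. Put
\begin{equation*}
H_0(\zeta):=\frac{1+\zeta}{1-\zeta},\qquad a(y):=\sqrt{\kappa^2+(1-\kappa^2)y^2},\qquad\xi_{2t}(a):=\frac{a-1}{a+1}e^{ta},
\end{equation*}
and note that $\alpha^{-1}=1-H_0^{-2}$. The map $\xi_{2t}$ inverts the Herglotz transform of $Y_{2t}$ (\cite{Bia}). Near the origin, the flow of \cite{DHm} is
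\begin{equation}\label{Flow}
\psi_{\kappa,t}(\zeta)=\alpha\left(\frac{a^2}{a^2-\kappa^2}\,\alpha^{-1}[\xi_{2t}(a)]\right),\qquad a=a(H_0(\zeta)).
\end{equation}
By Propositions 1 and 2 of \cite{DH}, it extends to a conformal map from a domain $\Lambda_{\kappa,t}\subset\mathbb D$ onto $\mathbb D$, and $H_0\circ\psi_{\kappa,t}^{-1}$ is the Herglotz transform of a probability measure $N_{\kappa,t}$ on the unit circle.

Finally, with $k=\sqrt{1+v}$, we introduce the entire functions
\begin{equation*}
s_t(v):=\frac{\sinh(tk/2)}{k},\qquad f_t(v):=\cosh(tk/2)-s_t(v),
\end{equation*}
\begin{equation*}
h_{\beta,t}(w):=(w+\beta)f_t(cw)+(1+\kappa)(1-\beta)\,w\,s_t(cw).
\end{equation*}
The factor from \cite{DH} mentioned in the introduction is $uf_t(-1-u^2)$.

\section{The spectral current: real zeros, linearization and Wishart factorization}
We first construct the infinite products. The location of the zeros comes from the usual energy identity of Sturm--Liouville theory.

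\begin{lem}\label{lem:zeros}
Let $t>0$, $\kappa\in(-1,1)$ and $\beta\in(0,1]$. There are infinite sequences of positive numbers $\ell_1\le\ell_2\le\cdots$ and $(\gamma_j)_{j\ge0}$, with summable reciprocals and with $\gamma_0\le1$, such that
\begin{equation}\label{Had}
f_t(v)=e^{-t/2}\prod_{j\ge1}\Big(1+\frac v{\ell_j}\Big),\qquad h_{\beta,t}(w)=\beta e^{-t/2}\prod_{j\ge0}\Big(1+\frac w{\gamma_j}\Big).
\end{equation}
Moreover, $v\mapsto vs_t(v)/f_t(v)$ maps $\mathbb C^+$ into itself.
\end{lem}
\begin{proof}
Fix $v\in\mathbb C$ and put $y(r):=f_{2r}(v)$. Then $y''=(1+v)y$, and $y+y'=vs_{2r}(v)$ vanishes at $r=0$. Integrating $[(y+y')\overline y]'=v|y|^2+|y+y'|^2$, we get
\begin{equation}\label{Energy}
vs_t(v)\overline{f_t(v)}=Av+B,\qquad A:=\int_0^{t/2}|y|^2>0,\quad B:=\int_0^{t/2}|y+y'|^2\ge0.
\end{equation}
Since $f_t(0)=e^{-t/2}$, the zeros of $f_t$ are therefore negative. Dividing \eqref{Energy} by $|f_t(v)|^2$ gives the last assertion. Next, for $v=cw$,
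\begin{equation*}
c\,h_{\beta,t}(w)\overline{f_t(v)}=(v+c\beta)|f_t(v)|^2+(1+\kappa)(1-\beta)(Av+B).
\end{equation*}
If $h_{\beta,t}(w)=0$ and $f_t(v)\neq0$, this forces $v<0$. Hence all the zeros of $h_{\beta,t}$ are negative. One of them lies in $[-1,0)$, because
\begin{equation*}
h_{\beta,t}(0)=\beta e^{-t/2}>0,\qquad h_{\beta,t}(-1)=(\beta-1)e^{\kappa t/2}\le0.
\end{equation*}
Both functions have order at most $1/2$ and grow faster than any polynomial on the positive axis. Hadamard's theorem now gives \eqref{Had}, with infinitely many factors.
\end{proof}

\begin{lem}\label{lem:prod}
With the same notations, the partial products of
\begin{equation*}
\sigma_{\beta,t}:=\delta_{\beta e^{-t/2}/\gamma_0}\boxtimes\Ber_{\gamma_0}\boxtimes\MP_{\gamma_1}\boxtimes\MP_{\gamma_2}\boxtimes\cdots
\end{equation*}
converge weakly. The limit has compact support and its $S$-transform is $(1+w)/h_{\beta,t}(w)$.
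\end{lem}
\begin{proof}
Write $h=h_{\beta,t}$, and let $h_m$ be its expansion \eqref{Had} truncated at $j=m$. By \eqref{Stable}, the $m$-th partial product satisfies $M^{-1}(w)=w/h_m(w)$. By Lagrange inversion, its $n$-th moment is $n^{-1}[w^{n-1}]h_m(w)^n$. As $m\to\infty$, this number increases to $n^{-1}[w^{n-1}]h(w)^n\le h(1)^n$. Thus all the partial products are supported in $[0,h(1)]$ and converge in moments, and the limit satisfies $M^{-1}(w)=w/h(w)$.
\end{proof}

Here is our main result.

\begin{thm}\label{thm:main}
Let $P,Q$ be free in a proper corner and let $t>0$. Then the probability measure $\rho_t:=\sigma_{\beta,t}\boxtimes\sigma_{\beta',t}$ is supported in $[0,1]$, and
\begin{equation}\label{Main}
\frac{d}{dt}\tau(J_t^n)=-\frac{n(1-\kappa^2)}{4}\int x^n\,\rho_t(dx),\qquad n\ge1.
\end{equation}
\end{thm}
\begin{proof}
We work with formal power series whose coefficients are smooth functions of $t\ge0$, and a dot stands for $\partial_t$. By \eqref{Pde},
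\begin{equation}\label{Mdef}
M_t(z):=-\frac4c\sum_{n\ge1}\frac{z^n}n\frac d{dt}\tau(J_t^n)=\frac4c\,W(z,F_t(z)).
\end{equation}
We must show that $M_t=M_{\rho_t}$. Since $\tau(PQ)=\epsilon\beta\beta'$, the coefficient of $z$ in $M_t$ is $\beta\beta'e^{-t}\ne0$. Let $z_t(w)$ be the compositional inverse of $M_t$ and put $\Phi_t(w):=F_t(z_t(w))$.

We begin with the initial value. The series $F_0/\epsilon$ is the function $M$ of $\Ber_\beta\boxtimes\Ber_{\beta'}$, so that \eqref{Stable} gives
\begin{equation*}
z(F_0+p)(F_0+q)=F_0(F_0+\epsilon).
\end{equation*}
Hence $W(z,F_0)=(1-\epsilon)F_0$, which means that $M_0=F_0/\epsilon$ and $\Phi_0=\epsilon w$.

Next, we follow the characteristics, as is done in \cite{DHm} and \cite{Ham1} in the variable of the disc. Let $W_z,W_F$ be the partial derivatives of $W$. Equations \eqref{Pde} and \eqref{Mdef} give $\partial_tM_t=-zW_F\,\partial_zM_t$. Differentiating $M_t(z_t(w))=w$, we obtain $\dot z_t=z_tW_F(z_t,\Phi_t)$. Consequently,
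\begin{equation*}
\dot\Phi=-z_t(W_z+W_F\,\partial_zF_t)+\dot z_t\,\partial_zF_t=-z_tW_z.
\end{equation*}
Since $W(z_t,\Phi_t)=cw/4$, this reads
\begin{equation}\label{Ric}
\dot\Phi=z_t(\Phi+p)(\Phi+q)=\Phi(1+\Phi)-\frac{cw}4.
\end{equation}

We linearize this Riccati equation by setting $V:=\exp\big(-\int_0^t(\tfrac12+\Phi_r)\,dr\big)$, which satisfies
\begin{equation}\label{Lin}
\ddot V=\frac{1+cw}{4}\,V.
\end{equation}
The series $V_p:=(\Phi+p)V=(p-\tfrac12)V-\dot V$ solves \eqref{Lin} as well. At $t=0$, we have
\begin{equation*}
V_p=\epsilon(w+\beta),\qquad\dot V_p+\tfrac12V_p=(1-p)\Phi_0-\frac{cw}4=\epsilon^2(1-\beta)w.
\end{equation*}
Now $f_t(cw)$ and $s_t(cw)$ are the solutions of \eqref{Lin} with initial value and derivative $(1,-\tfrac12)$ and $(0,\tfrac12)$ respectively. As $2\epsilon=1+\kappa$, it follows that $V_p=\epsilon h_{\beta,t}$. In the same way, $V_q:=(\Phi+q)V=\epsilon h_{\beta',t}$.

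By \eqref{Ric}, $\ddot\Phi=(1+2\Phi)\dot\Phi$. Thus $V^2\dot\Phi$ does not depend on $t$, and it equals $\dot\Phi_0=\epsilon^2w(1+w)$. But \eqref{Ric} also gives $V^2\dot\Phi=z_tV_pV_q$. Therefore
\begin{equation*}
\frac{1+w}{w}\,z_t(w)=\frac{1+w}{h_{\beta,t}(w)}\cdot\frac{1+w}{h_{\beta',t}(w)}.
\end{equation*}
By Lemma \ref{lem:prod}, the right-hand side is $S_{\rho_t}(w)$, which proves \eqref{Main}. Finally, the coefficients of $F_t$ lie in $[0,1]$, so that \eqref{Mdef} shows that the $n$-th moment of $\rho_t$ is $O(n)$. Hence $\rho_t$ is supported in $[0,1]$.
\end{proof}

\begin{rem}
Some assumption on the initial position is needed for \eqref{Main} to hold with a positive measure, since $\tau(J_t)$ increases when $\tau(PQ)<pq$. Also, \eqref{Main} relates limiting distributions. We do not know of a coupling of finite matrices which accounts for it.
\end{rem}

In the single projection case we write $\rho_{\kappa,t}$ for $\rho_t$. Here $h_{1,t}(w)=(1+w)f_t(cw)$, so we may take $\gamma_0=1$ and the Bernoulli factors disappear:
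\begin{equation}\label{Single}
\rho_{\kappa,t}=\delta_{e^{-t}}\boxtimes\MP_{\ell_1/c}^{\boxtimes2}\boxtimes\MP_{\ell_2/c}^{\boxtimes2}\boxtimes\cdots,\qquad S_{\rho_{\kappa,t}}(w)=\frac1{f_t(cw)^2}.
\end{equation}
The numbers $\ell_j=1+u_j^2$ come from the roots $\pm u_j$ of $\cos(tu/2)=u^{-1}\sin(tu/2)$. Let
\begin{equation*}
\widehat H_{\kappa,t}(\zeta):=\int\frac{1-\zeta^2}{(1+\zeta)^2-4\zeta x}\,\rho_{\kappa,t}(dx),\qquad\zeta\in\mathbb D.
\end{equation*}
This is the Herglotz transform of the symmetric probability measure on the circle under which $\cos^2(\theta/2)$ has law $\rho_{\kappa,t}$.

\begin{cor}\label{cor:flow}
For $t>0$ and $\kappa\in(-1,1)$, the following identities hold in $\mathbb D$:
\begin{equation*}
\psi_{\kappa,t}^{-1}=\alpha\circ\eta_{\rho_{\kappa,t}}\circ\alpha^{-1},\qquad
\left(\int\frac{\omega+\zeta}{\omega-\zeta}\,N_{\kappa,t}(d\omega)\right)^2=H_0(\zeta)\,\widehat H_{\kappa,t}(\zeta).
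\end{equation*}
\end{cor}
\begin{proof}
From $(a+1)e^{-ta/2}+(a-1)e^{ta/2}=2af_t(a^2-1)$, we get
\begin{equation*}
\alpha^{-1}[\xi_{2t}(a)]=\frac{a^2-1}{a^2f_t(a^2-1)^2}.
\end{equation*}
In \eqref{Flow}, we have $a^2=1+cw$ with $w=H_0(\zeta)^2-1$. Hence, near the origin,
\begin{equation*}
\alpha^{-1}(\psi_{\kappa,t}(\zeta))=\frac{w}{(1+w)f_t(cw)^2}=M_{\rho_{\kappa,t}}^{-1}(w).
\end{equation*}
Since $\rho_{\kappa,t}$ is supported in $[0,1]$, analytic continuation gives
\begin{equation}\label{Square}
(H_0\circ\psi_{\kappa,t}^{-1})^2=1+M_{\rho_{\kappa,t}}\circ\alpha^{-1}=H_0\,\widehat H_{\kappa,t}
\end{equation}
in $\mathbb D$. This is the second identity, and the first follows from $\alpha^{-1}=1-H_0^{-2}$.
\end{proof}

\section{Consequences for moments and infinite divisibility}
By linearity, \eqref{Main} says that for every polynomial $\varphi$,
\begin{equation}\label{Current}
\frac d{dt}\int\varphi\,d\mu_t=-\int\varphi'(x)\,j_t(dx),\qquad j_t(dx):=\frac{c}{4p}\,x\,\rho_t(dx).
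\end{equation}
We call $j_t$ the \emph{spectral current}: it measures the spectral mass crossing the level $x$ downwards per unit of time. Once integrated in time, \eqref{Current} extends to $\varphi\in C^1[0,1]$ by approximation. In particular, $\mu_t$ decreases in the stochastic order.

In the nested case, $h_{\beta',t}(w)=(1+w)f_t(cw)$, so that $M_{\rho_t}^{-1}(w)=w/\Delta_t(w)$ with
\begin{equation}\label{Delta}
\Delta_t(w):=f_t(cw)h_{\beta,t}(w)=\beta e^{-t}\prod_{j\ge1}\Big(1+\frac w{\lambda_j}\Big).
\end{equation}
Here $\lambda_1\le\lambda_2\le\cdots$ is the increasing rearrangement of the numbers $\ell_j/c$ and $\gamma_j$.

\begin{cor}
In the nested case, for $t>0$ and $n\ge1$,
\begin{equation*}
-\frac d{dt}\tau(J_t^n)=\frac c4\,[w^{n-1}]\Delta_t(w)^n=\frac c4\,\beta^ne^{-nt}\sum_{\substack{n_1,n_2,\ldots\ge0\\ n_1+n_2+\cdots=n-1}}\ \prod_{j\ge1}\binom n{n_j}\lambda_j^{-n_j}.
\end{equation*}
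\end{cor}
\begin{proof}
Apply Lagrange inversion to $M_{\rho_t}=z\Delta_t(M_{\rho_t})$, then use \eqref{Main} and \eqref{Delta}.
\end{proof}

The sum is a version, in infinitely many variables, of the Fuss--Narayana polynomials of \cite{LS}. For a single projection, it replaces the alternating sums under the integral in Corollary 3 of \cite{DH} by nonnegative terms. As a check, take $\kappa=0$, $\beta=1$ and $n=2$. The formula gives $[e^{-t}+(1-t)e^{-2t}]/4$, in agreement with the known value $\tau(J_t^2)=[3+4e^{-t}+(1-2t)e^{-2t}]/16$.

We now ask whether the family $(\rho_{\kappa,t})_{t\ge0}$, started at $\rho_{\kappa,0}:=\delta_1$, has $\boxtimes$-infinitely divisible increments. Set
\begin{equation*}
t_\kappa:=\frac1{|\kappa|}\log\frac{1+|\kappa|}{1-|\kappa|}\quad(\kappa\ne0),\qquad t_0:=2.
\end{equation*}

\begin{pro}\label{pro:id}
In the single projection case, $\rho_{\kappa,t}$ is $\boxtimes$-infinitely divisible if and only if $t\le t_\kappa$. For $0\le t'<t\le t_\kappa$, there is a $\boxtimes$-infinitely divisible law $\vartheta$ on $[0,\infty)$ such that $\rho_{\kappa,t}=\rho_{\kappa,t'}\boxtimes\vartheta$.
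\end{pro}
\begin{proof}
We use the following theorem of Bercovici and Voiculescu (\cite{BV}, Theorem 6.13). The $S$-transforms of the $\boxtimes$-infinitely divisible laws on $[0,\infty)$ other than $\delta_0$ are exactly the functions $e^{g}$, where $g$ is analytic in $(\mathbb C\setminus\mathbb R)\cup(-1,0)$, real on $(-1,0)$, and has nonpositive imaginary part in $\mathbb C^+$.

As $w$ runs over $(-1,0]$, the number $k=\sqrt{1+cw}$ runs over $(|\kappa|,1]$, and
\begin{equation*}
f_t(cw)=\cosh(tk/2)\left[1-\frac{\tanh(tk/2)}k\right].
\end{equation*}
For $t>0$, the bracket is strictly increasing in $k$ and positive at $k=1$. Its value at $k=|\kappa|$ is nonnegative exactly when $t\le t_\kappa$. So, if $t>t_\kappa$, the $S$-transform in \eqref{Single} has a pole in $(-1,0)$, and $\rho_{\kappa,t}$ is not infinitely divisible.

If $t\le t_\kappa$, then $f_r(cw)$ has no zero outside $(-\infty,-1]$ for any $r\le t$. Since $2\partial_rf_r(v)=vs_r(v)-f_r(v)$,
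\begin{equation*}
\frac{S_{\rho_{\kappa,t}}(w)}{S_{\rho_{\kappa,t'}}(w)}=\exp\int_{t'}^t\left(1-\frac{cw\,s_r(cw)}{f_r(cw)}\right)dr.
\end{equation*}
By the last assertion of Lemma \ref{lem:zeros}, the exponent has the required properties. This gives $\vartheta$, and the choice $t'=0$ shows that $\rho_{\kappa,t}$ is infinitely divisible.
\end{proof}

\begin{rem}
For $t>2$, we have $\ell_1=1-d_{2t}^2$, where $d_{2t}\in(0,1)$ solves $\xi_{2t}(d_{2t})=-1$. The last section of \cite{DH} has to separate the cases $|\kappa|>d_{2t}$ and $|\kappa|<d_{2t}$. In \eqref{Single}, these are the cases where the shape $\ell_1/c$ is larger or smaller than one. Thus $t_\kappa$ is the time at which the first two Wishart matrices lose full rank.
\end{rem}

\section{Range of the inverse flow: unimodality and dependence on the rank}
In this section we consider the nested case, fix $t>0$, and write $M=M_{\rho_t}$ and $\Delta=\Delta_t$. All arguments of points of $\mathbb C^+$ are taken in $(0,\pi)$. Define
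\begin{equation*}
\Theta(w):=\arg w-\sum_{j\ge1}\arg(w+\lambda_j)\quad(w\in\mathbb C^+),\qquad L(w):=\frac{w\Delta'(w)}{\Delta(w)}=\sum_{j\ge1}\frac w{w+\lambda_j}.
\end{equation*}
On the real line, $L$ increases between its poles. Let $w_+$ be the positive solution of $L=1$. If $\lambda_1<\lambda_2$, let $w_-$ be the solution of $L=1$ in $(-\lambda_2,-\lambda_1)$, and otherwise let $w_-:=-\lambda_1$. Put $x_\pm:=\Delta(w_\pm)/w_\pm$. We shall parametrize the boundary of the range of $M$ by an angle, a device which is familiar for the Fuss--Catalan laws (\cite{HM}).

\begin{pro}\label{pro:range}
The function $M$ is univalent in $\mathbb C\setminus[1,\infty)$, and its range is symmetric about the real axis. The real part of the range is $(-\lambda_1,M(1-))$, and its upper part is
\begin{equation*}
D^+:=\{w\in\mathbb C^+,\ \Theta(w)>0\}=\{re^{i\phi},\ 0<\phi<\pi,\ 0<r<R(\phi)\},
\end{equation*}
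where $R<\lambda_2$ is real analytic, $R(0+)=w_+$ and $R(\pi-)=|w_-|$.
\end{pro}
\begin{proof}
The identity $M=z\Delta(M)$ extends to the cut plane. Since $\Delta(0)\ne0$, it shows that $\Delta(M)$ does not vanish and that $M$ is injective. Besides, $M$ commutes with conjugation, maps $\mathbb C^+$ into itself, and is increasing and larger than $-1$ on $(-\infty,1)$. The limit $M(-\infty)$ is a zero of $\Delta$, because $\Delta(M)=M/z$. As $\Delta$ has no zero in $(M(-\infty),0]$, this limit is $-\lambda_1$.

Next,
\begin{equation}\label{Radial}
\partial_r\Theta(re^{i\phi})=-\sum_{j\ge1}\frac{\lambda_j\sin\phi}{|re^{i\phi}+\lambda_j|^2}<0.
\end{equation}
The function $\Theta(re^{i\phi})$ tends to $\phi$ as $r\to0$. It is negative at $r=\lambda_2$, where each of the first two terms of the sum defining it is at least $\phi/2$. This defines $R$, which is analytic by the implicit function theorem, and shows that $D^+$ is connected.

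The function $\Theta$ is a continuous argument of $w/\Delta(w)$. So $\Theta(M(z))-\arg z$ is a constant multiple of $2\pi$ in $\mathbb C^+$, and letting $z\to0$ along the imaginary axis shows that it vanishes. Thus $M(\mathbb C^+)\subset D^+$. Conversely, $0<\Theta<\pi$ in $D^+$, so that $w/\Delta(w)\in\mathbb C^+$ there. The identity $M(w/\Delta(w))=w$ then extends from $M(\mathbb C^+)$ to $D^+$, whence $M(\mathbb C^+)=D^+$.

It remains to find the limits of $R$. We have $\partial_\phi\Theta(re^{i\phi})=1-\Re L(re^{i\phi})$, and $\Theta$ vanishes on the positive axis. So, for fixed $r\neq w_+$ and small $\phi$, $\Theta(re^{i\phi})$ has the sign of $w_+-r$, which gives $R(0+)=w_+$. If $r<\lambda_1$, then $\Theta(re^{i\phi})\to\pi$ as $\phi\to\pi$, which settles the case $\lambda_1=\lambda_2$. If $\lambda_1<r<\lambda_2$, then
\begin{equation*}
\Theta(re^{i\phi})=(\pi-\phi)\big(L(-r)-1+o(1)\big),\qquad\phi\to\pi,
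\end{equation*}
and $L(-r)-1$ has the sign of $|w_-|-r$. Hence $R(\pi-)=|w_-|$.
\end{proof}

\begin{thm}\label{thm:uni}
In the nested case and for $t>0$, the spectral current $j_t$ has a continuous density which is positive exactly on the interval $(x_-,x_+)\subset(0,1)$. On this interval, the density is real analytic and has a single critical point, which is its maximum.
\end{thm}
\begin{proof}
By Proposition \ref{pro:range}, $D^+$ is a Jordan domain bounded by $[w_-,w_+]$ and the arc $\Gamma:=\{w\in\mathbb C^+,\ \Theta(w)=0\}$. By Carath\'eodory's theorem (\cite{Pom}, Theorem 2.6), $M$ extends to a homeomorphism from $\overline{\mathbb C^+}\cup\{\infty\}$ onto $\overline{D^+}$, whose inverse is $w/\Delta(w)$. The function $x=\Delta(w)/w$ is therefore injective on $\partial D^+$. It is positive on $\Gamma$ and maps $(0,w_+]$ onto $[x_+,\infty)$, so it maps $\Gamma$ onto $(x_-,x_+)$. By \eqref{Radial}, its derivative does not vanish on $\Gamma$, so that $x$ is an analytic parameter along this arc.

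The Cauchy transform of $\rho_t$ is $(1+M(1/x))/x$. Stieltjes inversion gives
\begin{equation*}
j_t(dx)=\frac{c}{4\pi p}\,\Im M\Big(\frac1x+i0\Big)\,dx.
\end{equation*}
Thus the density is proportional to the height of $\Gamma$ on $(x_-,x_+)$ and vanishes elsewhere. Moreover $x_+\le1$ by Theorem \ref{thm:main}. It now suffices to prove that every critical point of the height along $\Gamma$ is a strict local maximum, since two such points would have a local minimum between them.

Write $w=w_1+iw_2$, $\phi=\arg w$ and $\phi_j=\arg(w+\lambda_j)\in(0,\phi)$. Then
\begin{equation*}
w_2\,\partial_{w_1}\Theta=\sum_j\sin^2\phi_j-\sin^2\phi,\qquad
\frac{w_2^2}2\,\partial_{w_1}^2\Theta=\sin^3\phi\cos\phi-\sum_j\sin^3\phi_j\cos\phi_j.
\end{equation*}
At a critical point of the height, we have $\Theta=\partial_{w_1}\Theta=0$, that is,
\begin{equation}\label{Crit}
\sum_j\phi_j=\phi,\qquad\sum_j\sin^2\phi_j=\sin^2\phi.
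\end{equation}
If $\phi\le\pi/2$, then repeated use of
\begin{equation*}
\sin^2(\theta+\theta')-\sin^2\theta-\sin^2\theta'=2\sin\theta\sin\theta'\cos(\theta+\theta')
\end{equation*}
gives $\sum_j\sin^2\phi_j<\sin^2\phi$, contrary to \eqref{Crit}. Hence $\phi>\pi/2$. If some $\phi_j$ were at least $\pi/2$, then $\sin\phi_j>\sin\phi$, again contrary to \eqref{Crit}. So $\cos\phi<0<\cos\phi_j$ for all $j$, and $\partial_{w_1}^2\Theta<0$. Finally, \eqref{Radial} and $\partial_{w_1}\Theta=0$ imply $\partial_{w_2}\Theta<0$. Near this point, $\Gamma$ is thus a graph over the $w_1$-axis whose second derivative at the point is $-\partial_{w_1}^2\Theta/\partial_{w_2}\Theta<0$.
\end{proof}

We end with the single projection case and let the rank vary. As in \cite{DH}, consider the inverse flow in the variable $a$:
\begin{equation*}
K_{\kappa,2t}:=a\circ H_0\circ\psi_{\kappa,t}^{-1}=\sqrt{1+c\,M_{\rho_{\kappa,t}}\circ\alpha^{-1}}.
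\end{equation*}
The second expression comes from \eqref{Square}. The radicand avoids $(-\infty,0]$, so that $K_{\kappa,2t}$ is univalent in $\mathbb D$, with $K_{\kappa,2t}(0)=1$. It depends on $\kappa$ only through $c=1-\kappa^2$.

\begin{thm}\label{thm:rank}
Fix $t>0$ in the single projection case.
\begin{enumerate}
\item If $|\kappa|\le|\kappa'|<1$, then $K_{\kappa',2t}(\mathbb D)\subset K_{\kappa,2t}(\mathbb D)$. For $0<c<1$, this chain solves the L\"owner equation
\begin{equation*}
c\,\partial_cK_{\kappa,2t}(\zeta)=\frac{\zeta\,\partial_\zeta K_{\kappa,2t}(\zeta)}{\widehat H_{\kappa,t}(\zeta)}.
\end{equation*}
\item For every $\kappa\in(-1,1)$ and $\zeta\in\Lambda_{\kappa,t}$,
\begin{equation*}
|\xi_{2t}(a(H_0(\zeta)))|\le|\psi_{\kappa,t}(\zeta)|<1.
\end{equation*}
In particular, the boundary values on $\partial\Lambda_{\kappa,t}$ satisfy $|\xi_{2t}(a)|\le1$.
\item If $\kappa\ne0$, then $\Lambda_{\kappa,t}$ is not a Jordan domain: $\psi_{\kappa,t}^{-1}$ folds an arc of the circle centred at $1$ onto a real slit.
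\end{enumerate}
\end{thm}
\begin{proof}
(1) The function $v:=cM_{\rho_{\kappa,t}}$ solves
\begin{equation}\label{Tree}
v=z(v+c)f_t(v)^2,
\end{equation}
where $f_t$ does not depend on $c$. By Proposition \ref{pro:range}, the upper part of its range is
\begin{equation*}
\Big\{v\in\mathbb C^+,\ \arg v>\arg(v+c)+2\sum_{j\ge1}\arg(v+\ell_j)\Big\}.
\end{equation*}
This set increases with $c$, because $\arg(v+c)$ decreases. The real part of the range is $(-\min(c,\ell_1),v(1-))$. It increases as well, since the Taylor coefficients $n^{-1}[v^{n-1}](v+c)^nf_t(v)^{2n}$ of $v$ are nonnegative and increase with $c$. The inclusion follows.

These coefficients are polynomials in $c$ and the measures are supported in $[0,1]$, so $v(z)$ is continuous in $c$ for each $z$ in the cut plane. Differentiating \eqref{Tree} in $z$ gives
\begin{equation*}
\Big(1-z\,\partial_v\big[(v+c)f_t(v)^2\big]\Big)\,\partial_zv=(v+c)f_t(v)^2\ne0.
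\end{equation*}
The implicit function theorem therefore applies and yields $(v+c)\partial_cv=z\partial_zv$. For $z=\alpha^{-1}(\zeta)$, we have $z\partial_z=H_0(\zeta)\,\zeta\partial_\zeta$, and $v+c=cH_0\widehat H_{\kappa,t}$ by \eqref{Square}. This gives the equation for $v\circ\alpha^{-1}$, and hence for $K_{\kappa,2t}$.

(2) By \eqref{Flow}, $\xi_{2t}\circ K_{0,2t}$ is the identity near $0$, hence in $\mathbb D$. By (1),
\begin{equation*}
\xi_{2t}\circ K_{\kappa,2t}=K_{0,2t}^{-1}\circ K_{\kappa,2t}
\end{equation*}
is an analytic self-map of $\mathbb D$ fixing the origin. It remains to apply Schwarz's lemma at the point $\psi_{\kappa,t}(\zeta)$.

(3) Since $w_+$ is the only positive critical point of $\Delta(w)/w$,
\begin{equation*}
x_+=\min_{v>0}\frac{(v+c)f_t(v)^2}{v}.
\end{equation*}
This is strictly increasing in $c$, and it is at most $1$ for $c=1$ by Theorem \ref{thm:uni}. So $x_+<1$ when $\kappa\ne0$, and $M_{\rho_{\kappa,t}}$ is analytic, positive and strictly increasing on $[1,1/x_+)$. As $\alpha^{-1}(e^{i\theta})=\cos^{-2}(\theta/2)$, equation \eqref{Square} shows that $\psi_{\kappa,t}^{-1}$ takes the same real boundary value at $e^{i\theta}$ and $e^{-i\theta}$ whenever $\cos^2(\theta/2)>x_+$. By Carath\'eodory's theorem, its range cannot be a Jordan domain.
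\end{proof}

\end{document}
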